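# Exact classical simulation of a noisy quantum channel followed by a rank-1 measurement: $n$, $n^2$ or $2^n$ bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ qubits are sent through a channel and then tested against a single pure state. If the channel is noiseless, an exact one-way classical simulation needs exponentially many bits, even on average. The known proof relies on events of probability zero, which depolarizing noise removes. For a depolarizing channel of any fixed visibility $0<\eta<1$, we determine to leading order in $n$ the cost of an exact simulation with shared randomness. The average cost drops to $\frac{\ln 2}{2}\eta n^2$ bits with one-way communication, and to $\eta n$ bits if the receiver can reply. The worst-case cost is $2^n\log_2\frac1{1-\eta}$ bits in both settings. The average one-way cost remains polynomial for noise as small as $2^{-\mathrm{poly}(n)}$. No conjecture is used.

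---

The simplest question that can be put to a quantum system is whether it is in a given pure state. The answer is a single bit, yet reproducing its statistics with classical messages is expensive. For one qubit, two bits of communication suffice [1]. For $n$ noiseless qubits and large $n$, Montina showed that an exact one-way simulation needs about $0.29\times2^n$ bits, and $2^n-1$ bits under a complex version of the double cap conjecture [2]. His bound holds for each execution, and hence on average. It rests on the fact that a state orthogonal to the tested one never passes the test, which is no longer true for a noisy channel. What remains of the exponential cost when the channel is noisy and the simulation must still be exact?

Earlier results do not settle this. With arbitrary measurements, a noiseless channel of dimension $N\ge4$ has no simulation with bounded messages [3], although $O(N\log N)$ bits suffice on average [4]. For such measurements an exponential cost survives a small constant error [5]. For the two-outcome rank-1 measurement, Ref. [6] gives a protocol with error $\Delta$ and cost $O(1/\Delta)$. This is again exponential when $\Delta$ is comparable to $2^{-n}$, the typical probability of passing the test. Ref. [7] gives lower bounds for this measurement in small dimensions. Depolarizing channels can be simulated with bounded messages [8,9], and Svegborn, Bernal and Tavakoli showed that about $N\log_2\frac1{1-\eta}$ bits are necessary and sufficient if the receiver must prepare the noisy state itself [9]. Their lower bound does not apply when only measurement outcomes are required. We know of no earlier exact protocol for our problem with a subexponential average cost.

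In this article, we find the cost for every fixed visibility $0<\eta<1$. Up to factors $1+o(1)$, the number of bits is as follows.

| | average | worst case |
|---|---|---|
| one-way | $\frac{\ln2}{2}\,\eta n^2$ | $2^n\log_2\frac1{1-\eta}$ |
| two-way | $\eta n$ | $2^n\log_2\frac1{1-\eta}$ |

In the worst case, the rank-1 measurement is therefore as hard as preparing the whole state. On average and with feedback, it is no harder than its restriction to a single basis.

Let us fix the scenario. Alice knows a unit vector $\psi\in\mathbb C^N$ and Bob knows a unit vector $\phi\in\mathbb C^N$, where $N=2^n$. Put $z=\langle\phi|\psi\rangle$ and $t=|z|^2$. If $\psi$ crosses the depolarizing channel and Bob measures $|\phi\rangle\langle\phi|$, he obtains the outcome "yes" with probability

$$p=\eta t+\frac{1-\eta}{N}.\tag{1}$$

In a simulation, the parties have private randomness and a shared random variable $X$, and they exchange bits. The variable $X$ and the previous bits determine who speaks next and when the exchange ends. Bob must then answer yes with probability exactly $p$, for all $\psi$ and $\phi$. All rules are jointly measurable. The protocol is one-way if only Alice speaks. In that case she sends a word $k$ of a prefix-free code with probability $\rho(k|X,\psi)$, and Bob answers yes with probability $P(\phi|k,X)$.

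The worst-case cost is the largest number of bits ever exchanged. The average cost is the expected number of bits, maximized over the inputs. We denote the optimal worst-case costs by $C_\to$ and $C_\leftrightarrow$, and the optimal average costs by $\bar C_\to$ and $\bar C_\leftrightarrow$. The uniform probability measure on the unit sphere is $\mu$. Except in the Corollary, $\eta$ is fixed and implicit constants may depend on it.

Our protocols use the following channel simulation theorem [10,11]. Let both parties know a distribution $Q$, and let Alice know a distribution $Q'$ whose relative entropy with respect to $Q$ is $D$ bits. Then a one-way protocol depending only on $Q$ gives Bob an exact sample of $Q'$, with at most $D+O(\log(D+2))$ bits on average. The constant is absolute.

Take for $Q$ the standard complex Gaussian on $\mathbb C^N$, and for $Q'$ its translate by $\psi/\sqrt s$. Projecting the sample on $\phi$ and rescaling, Bob obtains a copy of

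$$Y_s=z+W_s,$$

where $W_s$ is a complex Brownian motion with $\mathbb E|W_s|^2=s$. Note that $\Pr(|W_s|>r)=e^{-r^2/s}$. The average cost does not depend on $N$ and is at most

$$c(s)=s^{-1}\log_2e+O\big(\log(2+1/s)\big).\tag{2}$$

Natural estimates of $t$ built from $Y_s$ can exceed one, so they cannot be used directly as probabilities. The first lemma removes this obstacle.

**Lemma 1.** *Let $0<\gamma<1$, let $S$ be sufficiently small in terms of $\gamma$, and let $0\le G(Y)\le\gamma\max(1,|Y|^2)$ be measurable. There is a one-way protocol of average cost $O_\gamma(1/S)$ in which Bob either aborts or obtains a complex number. He obtains a number in a given set $\Omega$ with probability $\mathbb E[G(Y_S)1_{Y_S\in\Omega}]$.*

**Proof.** Choose $0<a\le1$ with $\omega_0=\gamma(1+a)^2<1$. Put $\sigma_j=8^{-j}S$, and let $J$ be the first $j\ge0$ with $|Y_{\sigma_j}|\le1+2^{-j}a$. Since $|z|\le1$, we have $\Pr(J>j)\le\exp(-2^ja^2/S)$, so $J$ is almost surely finite. Define

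$$\kappa_j(v,\Omega)=\mathbb E\big[G(Y_S)1_{Y_S\in\Omega}1_{J=j}\,\big|\,Y_{\sigma_j}=v\big].$$

By the Markov property, this measure does not depend on $z$. For $j=0$, its mass is at most $\omega_0$.

For $j\ge1$, it vanishes unless $|v|\le2$. Moreover, $J=j$ requires $|Y_{\sigma_{j-1}}-v|>2^{-j}a$, which has conditional probability at most $\exp(-2^{j-3}a^2/S)$. By the Cauchy–Schwarz inequality, the mass is at most $\omega_j=C\exp(-2^{j-4}a^2/S)$, with $C$ absolute. For small $S$, we have $\sum_j\omega_j\le1$ and $\sum_j8^j\omega_j=O(1)$.

The shared variable selects $j$ with probability $\omega_j$. Bob receives $Y_{\sigma_j}$ and draws from the subprobability measure $\kappa_j(Y_{\sigma_j},\cdot)/\omega_j$. In all remaining cases he aborts. Summing over $j$ gives the stated law and cost. $\square$

We need some more notation. The space-time generator of $Y_s$ is $\mathcal A=\partial_s+\frac14\nabla^2$. On functions of $s$ and $y=|Y|^2/s$, it reads

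$$\mathcal A=\partial_s+s^{-1}\big[y\,\partial_y^2+(1-y)\,\partial_y\big].\tag{3}$$

The increasing function $f(y)=(e^y-1)/y$, with $f(0)=1$, satisfies $yf'+(1-y)f=1$. Given a small $d>0$, put

$$L=\ln(1/d),\qquad T(s)=\ln(s/d)+4\ln L.$$

If $d$ is small enough and $d/(2L)\le s\le1$, then

$$4\le T(s)\le2L,\qquad e^{T(s)}/T(s)^2\ge16Ls/d.\tag{4}$$

Eq. (1) has the form $p=\eta(t+d)$ with $d=(1-\eta)/(\eta N)$, for which $L=n\ln2+O(1)$.

The origin of the square in $n^2$ is easy to see. To keep false positives near the level $d$, Bob should accept a sample $Y_s$ only if $|Y_s|^2\gtrsim s\ln(s/d)$. A response linear in $t$ then requires using this test with probability about $\ln(s/d)\,ds$. Each use costs about $1/s$ nats, and the integral is $L^2/2$. The thresholds have the shape of the heat balls of parabolic potential theory [12], and the picture can be made exact.

**Lemma 2.** *For all sufficiently small $d$ and in any dimension, the probability $\eta(t+d)$ can be generated by a one-way protocol of average cost at most $\frac{\eta}{2\ln2}L^2+O(L\ln L)$.*

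**Proof.** Put $S=1/(L\ln L)$, and let $\delta\in(0,S)$ solve $\delta[1+\ln(S/\delta)]=d$. Then $\delta\ge d/(2L)$. For $\delta\le s\le S$, define $\tau(s)$ by $\delta f(\tau)=s$. By (4), $\tau(s)\le T(s)$. Let

$$U(Y,s)=\int_0^{y}\min\{\delta f(u),s\}\,du.$$

We have $0\le U\le|Y|^2$ and $U(Y,\delta)=|Y|^2$. The function $U$ is continuously differentiable, with locally bounded second derivatives in $Y$. By (3), $\mathcal AU=\delta/s$ for $y<\tau$, and $\mathcal AU=1-\tau$ for $y>\tau$. Hence

$$\mathcal AU=\frac\delta s-m(s)1_{y>\tau(s)},\qquad m=\tau-1+\frac1{f(\tau)}.$$

Since $1\le f(\tau)\le e^\tau$, we have $0\le m\le\tau$. Itô's formula between $\delta$ and $S$, together with $\mathbb E|Y_\delta|^2=t+\delta$, gives

$$t+d=\int_\delta^Sm(s)\Pr\big(|Y_s|^2>s\tau(s)\big)\,ds+\mathbb E\,U(Y_S,S).\tag{5}$$

Let $q=\eta\int_\delta^Sm(s)\,ds\le2/\ln L$. With probability $\eta m(s)\,ds$, the shared variable selects $s$. Bob then receives $Y_s$ and answers yes if $|Y_s|^2>s\tau(s)$. With the remaining probability $1-q$, the parties apply Lemma 1 with $G=\eta U(\cdot,S)/(1-q)$ and $\gamma=(1+\eta)/2$, and Bob answers yes unless he aborts.

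By (5), the protocol is exact. Its average cost is at most

$$\eta\int_\delta^ST(s)c(s)\,ds+O(1/S)\le\frac{\eta\,T(S)^2}{2\ln2}+O(L\ln L),$$

where we used $dT=ds/s$. Finally, $T(S)\le L+4\ln L$. $\square$

This protocol is optimal to leading order. The converse uses hypercontractivity, which has also been applied to the distributed estimation of correlations [13].

**Theorem 1.** *For fixed $0<\eta<1$, we have $\bar C_\to=(1+o(1))\frac{\ln2}{2}\eta n^2$.*

**Proof.** Lemma 2 gives the upper bound. For the converse, consider an exact one-way protocol of average cost $C$. For each pair $(X,k)$, put

$$e^{-\ell}=\int\rho(k|X,\psi)\,d\mu(\psi),\qquad e^{-\lambda}=\int P(\phi|k,X)\,d\mu(\phi).$$

Let $\mathbb E'$ be the average over $(X,k)$ when $\psi$ is uniform. The source coding bound and Eq. (1) give

$$\mathbb E'\ell\le C\ln2,\qquad\mathbb E'e^{-\lambda}=1/N.\tag{6}$$

Pairs with $\lambda=\infty$ can be ignored.

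For $0<u\le1$, take independent standard complex Gaussian vectors $x$ and $g$. Let $\psi$ and $\phi$ be the directions of $x$ and $\sqrt u\,x+\sqrt{1-u}\,g$. Expand the map $x\mapsto x/|x|$ in Hermite polynomials. Every degree contributes a nonnegative amount to $\mathbb E\operatorname{Re}z$. Degree one contributes $\sqrt u\,(\mathbb E|x|)^2/N\ge\sqrt u\,(1-\frac1{2N})$. Thus $\mathbb Et\ge(1-1/N)u$.

Let $\pi(u)\le1$ be the probability of yes for these inputs, given $(X,k)$. The law of $(X,k)$ does not depend on $u$, so

$$\mathbb E'\pi(u)\ge(1-1/N)\eta u.\tag{7}$$

Gaussian hypercontractivity [14] states that $\mathbb E[h_1h_2]\le\|h_1\|_{1+u/\theta}\|h_2\|_{1+\theta}$ for every $\theta>0$, where $h_1$ and $h_2$ are functions of two standard Gaussian vectors with correlation $\sqrt u$. Since $\rho$ and $P$ take values in $[0,1]$, we get $\pi(u)\le\exp[\ell u/\theta-\lambda/(1+\theta)]$. Optimizing over $\theta$,

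$$\pi(u)\le\exp\big[-(\sqrt\lambda-\sqrt{\ell u})^2\big]\qquad\text{if }\ell u\le\lambda.\tag{8}$$

Fix a small $\epsilon>0$ and let $N^{\epsilon-1}\le u\le1$. Call a pair *useful* for $u$ if

$$\lambda\ge(1-\epsilon)\ln(Nu)\quad\text{and}\quad\lambda\ell u\ge1.$$

By (6) and Markov's inequality, the first condition fails with probability at most $u(Nu)^{-\epsilon}\le uN^{-\epsilon^2}$. If only the second fails, (8) gives $\pi(u)\le e^{2-\lambda}$, and such pairs contribute at most $e^2/N$ to (7). Therefore, uniformly in $u$,

$$\mathbb E'[\pi(u)1_{\rm useful}]\ge(1-o(1))\eta u.\tag{9}$$

Now fix a pair that is useful for some $u$, so that $\lambda\ge\epsilon(1-\epsilon)\ln N$. For $u\le(1-\epsilon)^2\lambda/\ell$, inequality (8) gives $\pi(u)\le e^{-\epsilon^2\lambda}$. For larger $u$ we use $\pi(u)\le1$. It follows that

$$\int_{N^{\epsilon-1}}^1\pi(u)1_{\rm useful}\frac{\ln(Nu)}{u^2}\,du\le\frac{\lambda}{1-\epsilon}\left[\frac{\ell}{(1-\epsilon)^2\lambda}+\lambda\ell\,e^{-\epsilon^2\lambda}\right]\le\frac{(1+o(1))\,\ell}{(1-\epsilon)^3}.$$

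Averaging over pairs and using (6) and (9), we obtain

$$C\ln2\ge(1-o(1))(1-\epsilon)^3(1-\epsilon^2)\,\frac\eta2\ln^2N.$$

Since $\epsilon$ is arbitrary, the theorem follows. $\square$

In a one-way protocol, Alice sometimes sends a very precise sample that Bob does not need. With feedback, he can stop her as soon as his answer is decided. We arrange this with upper and lower envelopes, the method developed for Bernoulli factories in Refs. [15,16].

**Theorem 2.** *For fixed $0<\eta<1$,*

$$\eta n-3\le\bar C_\leftrightarrow\le\eta n+O(\sqrt{n\log n}).$$

*In the protocol, Bob only says "continue" or "stop". The lower bound holds even if $\psi$ and $\phi$ belong to one fixed orthonormal basis.*

**Proof.** Write $p=\eta(t+d)$. Put $S=(L\ln L)^{-1/2}$ and $s_j=S/j$ for $1\le j\le j_*=\lceil2S/d\rceil$, so that $d/4\le s_{j_*}\le d/2$. The running averages of independent copies of $Y_S$ have the joint law of $Y_{s_1},Y_{s_2},\dots$

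On $d/4\le s\le S$, consider the functions

$$Z=|Y|^2-s+d,\qquad I=\frac d{4L}\left[\int_0^yf(u)\,du+\ln\frac1s\right].$$

Both are annihilated by $\mathcal A$. Define

$$V^+=\max(Z,d/2),\qquad V^-=\min(I,V^+),$$

so that $0\le V^-\le V^+\le|Y|^2+d$. The process $V^+(Y_s,s)$ is a submartingale. For $y<2$ and large $L$, we have $I\le d/2$ and hence $V^-=I$. For $y>1$, we have $V^-=\min(I,Z)$. Thus $V^-$ is locally a minimum of solutions of $\mathcal Ah=0$, and $V^-(Y_s,s)$ is a supermartingale.

Write $V_j^\pm=V^\pm(\cdot,s_j)$, except that at the last step we raise $V^-_{j_*}$ to $V^+_{j_*}=Z(\cdot,s_{j_*})$. Put $D_j=V_j^+-V_j^-$. Let $\mathcal P_j$ be the conditional expectation of a function of $Y_{s_j}$ given $Y_{s_{j+1}}$, which does not depend on $z$. Then

$$\mathcal P_jD_j=(V^-_{j+1}-\mathcal P_jV_j^-)+(\mathcal P_jV_j^+-V^+_{j+1})+D_{j+1},\tag{10}$$

and the three terms are nonnegative.

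The parties first apply Lemma 1 with $G=\eta V_1^+$. If Bob aborts, he answers no. Otherwise he treats the resulting number as $Y_{s_1}$, answers yes with probability $V_1^-/V_1^+$, and continues in the remaining case. At each later step he receives a fresh copy of $Y_S$ and updates the running average. He then answers yes, answers no, or continues, with probabilities proportional to the three terms in (10).

By induction, he continues after step $j$ with running average in $\Omega$ with probability $\eta\,\mathbb E[D_j(Y_{s_j})1_{Y_{s_j}\in\Omega}]$. The probabilities of yes telescope to $\eta\,\mathbb EV^-_{j_*}=\eta(t+d)$, so the protocol is exact. By (2), its average cost is at most

$$O(1/S)+\big(1+O(S\ln L)\big)\,\eta\,\Sigma\log_2e,\qquad\Sigma=S^{-1}\sum_j\mathbb ED_j.$$

It remains to show that $\Sigma\le L+O(\sqrt{L\ln L})$.

If $y\ge T(s)$, then (4) gives $I\ge de^y/(8Ly)\ge2sy\ge Z$, so $V^-=V^+$. We therefore have the two bounds

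$$\mathbb ED_j\le t+d+s_j,\qquad\mathbb ED_j\le3Ls_j\Pr\big(|Y_{s_j}|^2<s_jT(s_j)\big).$$

Put $t'=\max(t,d)$ and $M=(\sqrt{T(t')}+2\sqrt{\ln L})^2/t'$. By the first bound, the terms with $1/s_j\le M$ contribute to $\Sigma$ at most

$$t'M+\ln M+5=\ln\frac{t'}d+\ln\frac1{t'}+O(\sqrt{L\ln L})=L+O(\sqrt{L\ln L}).$$

Other terms exist only if $t>d$, and they have $s_j<t$. For them, the event in the second bound requires $|W_{s_j}|>2\sqrt{s_j\ln L}$, which has probability $L^{-4}$. They contribute $O(L^{-2})$. This proves the upper bound.

For the lower bound, restrict the inputs to a basis and fix all random variables. The pairs that produce a given transcript and the answer yes form a product set $A\times B$. Put $r=|A\cap B|$. The sum of $r^2$ over transcripts is at most the number of pairs answered yes, whose expectation is $N$ by (1). At most $2^j$ transcripts have length at most $j$. By the Cauchy–Schwarz inequality, the expected sum of $r$ over these transcripts is at most $\sqrt{2^jN}$.

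Hence, if $\psi=\phi$ is a random basis vector, more than $j$ bits are exchanged with probability at least $\eta-2^{(j-n)/2}$. Summing over $0\le j<n$ gives $\eta n-3$. $\square$

Let us turn to the worst-case cost. Since $p$ has no zeros, orthogonality no longer constrains the messages, and we need a different obstruction. For independent uniform inputs, conditioned on the answer yes, the variable $w=\sqrt N z$ has the limiting density

$$\pi^{-1}(1-\eta+\eta|w|^2)\,e^{-|w|^2}.$$

This is the Husimi function of a mode that contains one photon with probability $\eta$ and is otherwise empty. It cannot be written as a probability distribution convolved with a Gaussian of variance $v>1-\eta$. In optical language, its nonclassical depth is $\eta$ [17]. We show that any product set of measure well above $v^N$ does contain Gaussian noise of variance $v$, in the sense of the next lemma.

Chakrabarti and Regev proved a statement of this kind when the exponential rate of the measure is sufficiently small [18]. Here we need every rate, with the sharp variance. The proof adapts the entropy-efficient decompositions and low-complexity gradients of Eldan [19], a subsampling idea of Katz and Trevisan [20], and a greedy step of weak regularity type [21].

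**Lemma 3.** *Fix $0<v<v_0<1$ and a real, continuous, compactly supported, positive-definite function $\chi$ on $\mathbb C$. Put*

$$H(w)=\int\chi(\xi)\,e^{v|\xi|^2/4}\,e^{i\operatorname{Re}\bar\xi w}\,d^2\xi.$$

*Let $\psi$ and $\phi$ be independent and uniform in measurable sets $A$ and $B$ with $\mu(A)\mu(B)\ge v_0^N$. Then $\mathbb EH(\sqrt Nz)\ge-o(1)$ as $N\to\infty$, uniformly in $A$ and $B$.*

**Proof.** We regard $\mathbb C^N$ as $\mathbb R^{2N}$, with the scalar product $x\cdot x'=\operatorname{Re}\langle x|x'\rangle$. For a vector $y$, the product $\xi y$ is taken in $\mathbb C^N$. Thus $\operatorname{Re}\bar\xi z=\psi\cdot\xi\phi$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Fix $v<v_1<v_0$, then a large $K$, and then a small $\epsilon$. Implicit constants may depend on $K$ and $\chi$.

*Step 1: decomposing $A$.* For a distribution $\nu$ of $\psi$ with mean $a$, put $x=\psi-a$ and $\Gamma=N\,\mathbb E_\nu xx^T$. Give $\nu$ the potential

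$$\operatorname{tr}\Gamma+\ln\det(1+\Gamma)\in[0,2N].$$

A *cut* expresses $\nu$ as a countable mixture whose weights have entropy at most $C_0$, a sufficiently large absolute constant. The average of the new covariance matrices is at most $\Gamma$. By monotonicity and concavity, neither term of the potential increases on average.

Starting from the uniform distribution on $A$, cut each component as long as some cut lowers its potential by at least $K$ on average. The expected number of cuts is at most $2N/K$. The process therefore stops almost surely, and the final weights have entropy at most $2C_0N/K$. Components of weight below $e^{-N/\sqrt K}$ have total weight at most $2C_0/\sqrt K$. Let $\nu$ be any other final component. It satisfies

$$\nu\le\mu/\alpha,\qquad\alpha=\mu(A)\,e^{-N/\sqrt K}.\tag{11}$$

We claim that, for every complex function $h$ with $|h|\le1$,

$$\|\Gamma\|=O(1),\qquad\big\|N\,\mathbb E_\nu[h\,xx^T]-\mathbb E_\nu[h]\,\Gamma\big\|_2=O(1).\tag{12}$$

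For the first bound, cut into slabs perpendicular to the top eigenvector of $\Gamma$, each one standard deviation wide. The slab index has a bounded second moment and hence bounded entropy. This cut lowers $\operatorname{tr}\Gamma$ by at least $\frac34\|\Gamma\|$, so $\|\Gamma\|\le4K/3$.

For the second bound, it suffices to take $h$ real with mean zero. Cut $\nu$ into the equally weighted components $(1\pm h)\nu$. Their matrices are at most $\Gamma\pm\Theta$, where $\Theta=N\,\mathbb E_\nu[h\,xx^T]$. With $\Theta'=(1+\Gamma)^{-1/2}\Theta(1+\Gamma)^{-1/2}$, the potential falls by at least $-\frac12\ln\det(1-\Theta'^2)\ge\frac12\|\Theta'\|_2^2$. This must be less than $K$, which proves (12).

We record two consequences. By the Cauchy–Schwarz inequality, for any square-integrable $h$,

$$\big|\sqrt N\,\mathbb E_\nu[xh]\big|\le\|\Gamma\|^{1/2}\big(\mathbb E_\nu|h|^2\big)^{1/2}.\tag{13}$$

Also, with $R=1-|a|^2$, we have $|x|^2-R=-2a\cdot x$, and this has mean square $O(1/N)$.

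*Step 2: the non-Gaussian part takes few values.* For $y\in\mathbb R^{2N}$, define

$$\Phi(y)=\mathbb E_\nu e^{i\sqrt N\,x\cdot y},\qquad\Lambda(y)=\nabla\Phi(y)+\Phi(y)\,\Gamma y.$$

The map $\Lambda$ would vanish if $x$ were Gaussian. By (13), $|\nabla\Phi|=O(1)$. The Jacobian of $\Lambda$ is $\nabla^2\Phi+\Phi\Gamma+\Gamma y(\nabla\Phi)^T$. By (12), its Hilbert–Schmidt norm is $O(1+|y|)$.

Let $r=3\max\{|\xi|:\xi\in\operatorname{supp}\chi\}$ and $|y|\le r$. Fix $\sigma>0$, and let $g$ be a centred Gaussian vector in $\mathbb R^{2N}$ with covariance $\sigma^2/N$ times the identity. The Gaussian Poincaré inequality shows that $\Lambda(y+g)$ has total variance $O_\sigma(1/N)$. Its mean is

$$\mathbb E_\nu\big[(i\sqrt Nx+\Gamma y)\,e^{i\sqrt Nx\cdot y-\sigma^2|x|^2/2}\big]+\frac{\sigma^2}N\,\Gamma\,\mathbb E_g\nabla\Phi(y+g).$$

By (13), replacing $|x|^2$ with $R$ changes this by $O_\sigma(N^{-1/2})$. Consequently,

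$$\mathbb E_g\big|e^{\sigma^2R/2}\Lambda(y+g)-\Lambda(y)\big|^2=O_\sigma(1/N).$$

For large $N$, the set

$$\Omega_y=\big\{y':|e^{\sigma^2R/2}\Lambda(y')-\Lambda(y)|<\epsilon/2\big\}$$

therefore contains $y+g$ with probability at least $1/2$. The likelihood ratio of $y+g$ with respect to $g$ has second moment $e^{N|y|^2/\sigma^2}$. By the Cauchy–Schwarz inequality, $\Pr(g\in\Omega_y)\ge\frac14e^{-Nr^2/\sigma^2}$.

Values of $\Lambda$ at distance at least $\epsilon$ give disjoint sets $\Omega_y$. Hence $\{\Lambda(y):|y|\le r\}$ contains an $\epsilon$-net of at most $4e^{Nr^2/\sigma^2}$ points. Since $\sigma$ is arbitrary, the net can be chosen of size $e^{o(N)}$, uniformly in $\nu$. Let $\mathcal N\subset\mathbb R^{2N}$ consist of the real and imaginary parts of its points. These vectors have norm $O(1)$.

*Step 3: extracting a Gaussian factor.* Given $\phi$, start from $b=0$. Consider the unit vectors $u$ obtained by normalizing a nonzero element of $\mathcal N\cup\{\Gamma b,\Gamma(ib)\}$ and multiplying it by $\pm1$ or $\pm i$. As long as one of them satisfies $u\cdot(\phi-b)>\epsilon$, replace $b$ with $b+\epsilon u$.

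Each step lowers $|\phi-b|^2$ by at least $\epsilon^2$, so there are at most $\epsilon^{-2}$ steps. The final $b$ thus belongs to a list of $e^{o(N)}$ vectors that does not depend on $\phi$. Put $\phi'=\phi-b$, so that $|\phi'|\le1$ and $|b|\le2$. For $\xi\in\operatorname{supp}\chi$ and $|y|\le r$, the stopping condition gives

$$\xi\phi'\cdot\Lambda(y)=O(\epsilon),\qquad\xi\phi'\cdot\Gamma(\xi b)=O(\epsilon).$$

Let $Q(\xi)=\xi\phi'\cdot\Gamma(\xi\phi')\ge0$, a quadratic form in $\xi$. On $0\le\theta\le1$, the function $F(\theta)=\Phi(\xi b+\theta\xi\phi')$ satisfies $F'=-\theta Q(\xi)F+O(\epsilon)$. Integrating,

$$\Phi(\xi\phi)=\Phi(\xi b)\,e^{-Q(\xi)/2}+O(\epsilon).\tag{14}$$

*Step 4: bounding the variance.* Let $\mathcal E$ be an ellipsoid, with any centre, whose semiaxes are all at least $c_0>0$. Then $\mu(\mathcal E)$ is at most a constant depending on $c_0$ times the product of the semiaxes. Indeed, the points $\varrho\psi$ with $|\psi|=1$, $\psi\in\mathcal E$ and $1-1/N\le\varrho\le1$ fill at least a fraction $(1-e^{-2})\mu(\mathcal E)$ of the unit ball. They all lie in the dilation of $\mathcal E$ by $1+1/(c_0N)$ about its centre.

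Put $\Gamma_\epsilon=\Gamma+\epsilon$. Since $\mathbb E_\nu\,x\cdot\Gamma_\epsilon^{-1}x\le2$, the ellipsoid $x\cdot\Gamma_\epsilon^{-1}x\le2+2/N$ has $\nu$-measure at least $1/(N+1)$. By (11),

$$\alpha\le e^{o(N)}\det(2\Gamma_\epsilon)^{1/2}.$$

For fixed $b$ and $|\xi|=1$, the vectors $\phi$ with $\xi(\phi-b)\cdot\Gamma_\epsilon\,\xi(\phi-b)\le v_1/2$ also form an ellipsoid. Its $\mu$-measure is at most

$$e^{o(N)}v_1^N\det(2\Gamma_\epsilon)^{-1/2}\le e^{o(N)}v_1^N/\alpha.$$

Take the union over the list of vectors $b$ and over an $\epsilon$-net of the circle $|\xi|=1$. It covers at most a fraction $e^{o(N)+N/\sqrt K}(v_1/v_0)^N$ of $B$, which tends to zero if $K$ is large. For every $\phi$ outside this union, and for small $\epsilon$,

$$Q(\xi)\ge\big(v_1/2-O(\epsilon)\big)|\xi|^2\ge v|\xi|^2/2\qquad\text{for all }\xi.$$

For such $\phi$, Eq. (14) gives

$$\mathbb E_\nu H(\sqrt Nz)=\int\chi(\xi)\;e^{i\sqrt N\,a\cdot\xi\phi}\;\Phi(\xi b)\;e^{-Q(\xi)/2+v|\xi|^2/4}\,d^2\xi+O(\epsilon).$$

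The four factors are continuous positive-definite functions of $\xi$. Their product is positive definite and has compact support, so its integral is nonnegative. Averaging over $\phi$ and over the components,

$$\mathbb EH(\sqrt Nz)\ge-O(\epsilon)-2C_0K^{-1/2}\sup|H|-o(1).$$

Let $N\to\infty$, then $\epsilon\to0$, and finally $K\to\infty$. $\square$

**Theorem 3.** *For fixed $0<\eta<1$, both $C_\to$ and $C_\leftrightarrow$ equal $(1+o(1))\,2^n\log_2\frac1{1-\eta}$.*

**Proof.** The upper bound is known [9], and we recall the argument. The parties share $R$ independent uniform unit vectors $x_j$. Alice names the one with the largest overlap with $\psi$, and Bob applies the Born rule to it. By symmetry, the average of the selected state is the depolarized version of $\psi$ with some visibility $\eta'$. Each variable $(1-|\langle x_j|\psi\rangle|^2)^{N-1}$ is uniform on $[0,1]$, so Jensen's inequality gives

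$$1-\eta'\le\frac N{N-1}R^{-1/(N-1)}.$$

Thus $(N-1)\log_2\frac1{1-\eta}+3$ bits are enough to have $\eta'\ge\eta$. Bob adds the missing noise himself.

For the converse, suppose that there is a $v_2\in(1-\eta,1)$ such that, for infinitely many $n$, some exact two-way protocol uses at most $N\log_2(1/v_2)$ bits. Choose $1-\eta<v<v_0<v_2$, and take independent uniform inputs.

When all other random variables are fixed, the inputs answered yes form a disjoint union of at most $v_2^{-N}$ product sets. Those of measure below $v_0^N$ have total measure $o(1/N)$. Applying Lemma 3 to the others, and recalling that yes has probability $1/N$, we obtain

$$\mathbb E\big[H(w)\,(1-\eta+\eta|w|^2)\big]=N\,\mathbb E[H(w)\,p]\ge-o(1).$$

The variable $w=\sqrt Nz$ converges in law to a standard complex Gaussian, and its fourth moment is bounded. The left-hand side therefore tends to

$$\int\chi(\xi)\big(1-\eta|\xi|^2/4\big)\,e^{-(1-v)|\xi|^2/4}\,d^2\xi.$$

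Take $\chi(\xi)=(1-|\operatorname{Re}\xi|/\varrho)_+(1-|\operatorname{Im}\xi|/\varrho)_+$, which is positive definite. As $\varrho\to\infty$, the integral tends to

$$\frac{4\pi(1-v-\eta)}{(1-v)^2}<0.$$

A sufficiently large fixed $\varrho$ gives a contradiction. $\square$

The drop in the average cost does not require a constant amount of noise.

**Corollary.** *If $\eta=1-\epsilon$ with $0<\epsilon\le1/2$, then*

$$\bar C_\to=O\Big(\big(n+\log\tfrac1\epsilon\big)^2\log\tfrac1\epsilon\Big),$$

*with an absolute constant.*

**Proof.** Put $\beta=2/\pi^2$. We first generate the probability $\beta(1-t)$ at constant cost. The projectors on $\psi$ and $\phi$ are unit vectors in the real space of Hermitian matrices, with scalar product $t$. A shared random hyperplane separates them with probability $q=\pi^{-1}\arccos t$, and Bob can test this with one bit from Alice.

Perform one such test. In addition, independently for each $j\ge1$ and with probability $1/(4j^2)$, perform a pair of tests. Declare success if the first test separates the projectors and no pair separates them twice. This has probability

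$$q\prod_{j\ge1}\Big(1-\frac{q^2}{4j^2}\Big)=\frac2\pi\sin\frac{\pi q}2.$$

Two independent runs both succeed with probability $\beta(1-t)$, and together they use fewer than four bits on average.

Next, let $d=d_0\epsilon/N$, where $d_0\le1/2$ is a small absolute constant. Lemma 2, with $\beta$ in place of $\eta$, generates the probability $\beta(t+d)$ at cost $O(L^2)$. In one *trial*, the parties choose one of these two procedures with equal probability. A success of the first means no, and a success of the second means yes. A trial is conclusive with probability $\beta(1+d)/2$, whatever the inputs.

Alice sends the messages for $O(\log\frac1\epsilon)$ trials, so that all are inconclusive with a probability $u\le\epsilon/4$. Bob follows the first conclusive trial, and answers no if there is none. He answers yes with probability $\eta'(t+d)$, where $\eta'=(1-u)/(1+d)\ge1-\epsilon/2$.

Finally, the parties run this protocol with probability $\eta/\eta'\le1-\epsilon/2$. With probability $\epsilon/N-\eta d\in[0,\epsilon/2]$, Bob simply answers yes, and in the remaining case he answers no. The result is Eq. (1). $\square$

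In conclusion, we have determined the leading-order cost of exactly simulating a depolarizing channel of fixed visibility followed by a two-outcome rank-1 measurement. The exponential cost found in Ref. [2] survives noise in the worst case, where feedback does not lower its leading term. On average, it is replaced by a quadratic cost, which feedback reduces to a linear one. By the Corollary, an exponential one-way average cost is possible only if the noise is doubly exponentially small in $n$.
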